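# Trading Privacy Budget for Users in Locally Differentially Private Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deployment of Local Differential Privacy (LDP) lowers its budget from $\epsilon'$ to $\epsilon$, it needs more users to keep its accuracy. The obvious way to lower the budget can cost a factor of about $e^{2(\epsilon'-\epsilon)}$ in users. For frequency estimation, Optimized Local Hashing avoids the square: its variance is four times that of binary randomized response at every budget. We show that a comparable guarantee is available for every non-interactive protocol. Any $\epsilon'$-LDP protocol with $n$ users can be replaced by an $\epsilon$-LDP protocol with $\lceil Kn\rceil$ users, where
$$K=C(\epsilon)\,\frac{\sinh^2(\epsilon'/2)}{\sinh^2(\epsilon/2)},$$
whose output has the same mean and no larger covariance under every input distribution. The explicit function $C(\epsilon)$ decreases from $2e$ to $4$ and is best possible for every $\epsilon$. We also determine the optimal factor up to $1+O(e^{-\epsilon})$, uniformly in $\epsilon'$, and show that search problems can require a nearly quadratic factor.

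## 1 Introduction

In an LDP protocol, users randomize their own values and an aggregator computes statistics from the reports. The benchmark is randomized response on one bit, whose variance per user is
$$V(\epsilon)=\frac{e^\epsilon}{(e^\epsilon-1)^2}=\frac{1}{4\sinh^2(\epsilon/2)}.$$

Wang, Blocki, Li and Jha [15] compared protocols that estimate the frequencies of $d$ values. Direct Encoding (DE) approaches the benchmark when $e^\epsilon\gg d$, but deteriorates quickly at smaller budgets. Their Optimized Local Hashing (OLH) has variance $4V(\epsilon)$ for absent values, whatever $d$ is. They remarked on this cap of four and suggested that it might have an information-theoretic explanation.

One can read OLH as a way of carrying the performance of DE from a large budget down to a small one. We ask whether the same can be done for an arbitrary protocol. The protocol may estimate ranges, gradients or a nonlinear functional of the distribution, and we assume nothing about how it works. How many more users can a smaller budget cost, and is the number four special to frequency estimation?

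This paper has three contributions.

- We give a transformation, **Support Pooling (SP)**, that lowers the budget of any randomizer. For every aggregator, the number of users grows by at most $C(\epsilon)$ times the factor that randomized response needs. Here $C(1)\approx4.62$, $C(2)\approx4.25$ and $C(4)\approx4.04$. The guarantee covers mean squared error for all tasks, and yields guarantees for hypothesis tests and mutual information.
- We prove that $C(\epsilon)$ cannot be lowered for any $\epsilon$. For large $\epsilon$ we find the optimal factor for every gap $\epsilon'-\epsilon$. A by-product is the optimal variance, with its constant, for set-valued frequency estimation on large domains.
- We exhibit a search problem for which the factor is $\Omega(e^{2\epsilon'}/\epsilon')$ at fixed $\epsilon$. The main result therefore does not extend to arbitrary losses.

The sharpness of $C(\epsilon)$ and the set-valued result use a recent theorem of Lebedev [9] on hypergraphs. The other proofs are self-contained.

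**Roadmap.** Section 2 gives background, and Section 3 states the main theorem. Section 4 presents SP, and Section 5 proves the lower bounds. Section 6 explains when SP applies. Sections 7 and 8 contain related work and the conclusion.

## 2 Background and Existing Protocols

Each user has a value $v$ in a finite domain $\mathcal X$.

**Definition 1 (LDP).** A randomizer $R$ is $\epsilon$-LDP if $R(E\mid v)\le e^\epsilon R(E\mid v')$ for all values $v,v'$ and all sets $E$ of outputs.

An $n$-user **protocol** is a pair $(R,F)$. Every user runs $R$, and the aggregator applies a square-integrable, vector-valued function $F$ to the reports. Values are drawn independently from an unknown distribution $P$, and $RP$ denotes the law of one report. Fixed datasets are treated in Section 6.

**Pure protocols.** In the framework of [15], each report *supports* a set of values. It supports the user's own value with probability $p^*$, and any other given value with probability $q^*$. Counting supports gives an unbiased frequency estimate. For an absent value, its variance per user is
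$$\mathrm{Var}^*=\frac{q^*(1-q^*)}{(p^*-q^*)^2}.\tag{1}$$
DE reports a single value, giving the true one $e^\epsilon$ times the probability of each other one. It has $\mathrm{Var}^*=(d-2+e^\epsilon)/(e^\epsilon-1)^2$. OLH has $p^*=1/2$ and $q^*=1/(e^\epsilon+1)$, so $\mathrm{Var}^*=4V(\epsilon)$.

**Notation.** Throughout, $0<\epsilon\le\epsilon'$ and
$$\lambda=e^\epsilon,\qquad \Lambda=e^{\epsilon'},\qquad \rho=\frac{\Lambda-1}{\lambda-1}.$$
For large $d$, lowering the budget of DE from $\epsilon'$ to $\epsilon$ multiplies its variance by nearly $\rho^2$.

## 3 A Framework for Lowering the Budget

**Definition 2 (Exchange Rate).** A protocol $(R',F')$ *matches* $(R,F)$ if, for every $P$,
$$\mathrm E[F']=\mathrm E[F]\quad\text{and}\quad \mathrm{Cov}[F']\preceq\mathrm{Cov}[F].$$
The *exchange rate* $\kappa(\epsilon',\epsilon)$ is the infimum of all $K$ such that, for every finite domain and every $n$, each $n$-user $\epsilon'$-LDP protocol is matched by an $\epsilon$-LDP protocol with $\lceil Kn\rceil$ users.

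A matching protocol has no larger mean squared error, for any target and at every $P$. Define
$$C(\epsilon)=\min_{t>0}\frac{\big(1+\lambda(e^t-1)\big)^2}{\lambda t},\qquad
\Phi(\rho)=\max_{j\in\{1,2,\dots\}}c_j,\quad\text{where } c_j=\frac{2(2j-1)\rho^2}{j(j+\rho)}.$$
The substitution $t=u/\lambda$ shows that $C$ decreases in $\epsilon$. Its limits are $\min_u e^{2u}/u=2e$ as $\epsilon\to0$ and $\min_u(1+u)^2/u=4$ as $\epsilon\to\infty$.

**Theorem 1 (Main Theorem).**

(a) For all $0<\epsilon\le\epsilon'$,
$$\frac{V(\epsilon)}{V(\epsilon')}\le\kappa(\epsilon',\epsilon)\le C(\epsilon)\frac{V(\epsilon)}{V(\epsilon')}.$$
For every fixed $\epsilon$, the ratio of $\kappa(\epsilon',\epsilon)$ to the upper bound tends to $1$ as $\epsilon'\to\infty$.

(b) If also $\lambda>2$, then
$$\Big(\frac{\lambda-1}{\lambda}\Big)^2\Phi(\rho)\le\kappa(\epsilon',\epsilon)\le\Big(\frac{\lambda-1}{\lambda-2}\Big)^2\Phi(\rho).$$

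In both upper bounds, the new randomizer depends only on $R$ and the two budgets. It does not depend on $F$, $n$ or $P$.

We begin with two reductions. The first gives every randomizer a notion of support. It is a form of the staircase decomposition of [7].

**Lemma 2.** Let $R$ be $(\ln\gamma)$-LDP, with $\gamma>1$. There are a number $a$ and a distribution $b$ on subsets of $\mathcal X$, with $\Pr_{S\sim b}[v\in S]=a$ for all $v$, such that $R$ is a post-processing of
$$R_{b,\gamma}(S\mid v)=b(S)\,\frac{1+(\gamma-1)\mathbf 1[v\in S]}{D_\gamma},\qquad D_\gamma=1+(\gamma-1)a.\tag{2}$$

*Proof.* Let $r_v$ be the density of $R(\cdot\mid v)$ with respect to $\sum_vR(\cdot\mid v)$. Put $\underline r=\min_v r_v$ and $M=\int\underline r$. By privacy, $r_v=\underline r\,(1+(\gamma-1)s_v)$ with $0\le s_v\le1$.

Draw $y$ with density $\underline r/M$, and independently draw $u$ uniformly from $(0,1)$. Let $b$ be the law of $S=\{v:u\le s_v(y)\}$. Since
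$$1=\int r_v=M\big(1+(\gamma-1)\Pr[v\in S]\big),$$
the probability $a=\Pr[v\in S]$ does not depend on $v$.

Now reweight the law of $(y,u)$ by $M(1+(\gamma-1)\mathbf 1[v\in S])$. Then $y$ has density $r_v$, and $S$ has law (2). The weight depends on $(y,u)$ only through $S$, so the conditional law of $y$ given $S$ does not depend on $v$. ∎

Replacing $F$ by its conditional expectation given the users' sets produces a matching protocol. We may therefore assume that randomizers have the form (2), and we discard sets with $b(S)=0$. If $a\in\{0,1\}$, the reports carry no information and a constant aggregator matches $F$. So we assume $0<a<1$.

The second reduction passes from one report to arbitrary aggregators. Call a linear map $T$ a **$K$-translation** from $R$ to $R'$ if it sends functions of an $R$-report to functions of an $R'$-report, satisfies $T1=1$, and for all $g$ and $P$ satisfies
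$$\mathrm E_{R'P}[Tg]=\mathrm E_{RP}[g],\qquad \mathrm{Var}_{R'P}[Tg]\le K\,\mathrm{Var}_{RP}[g].$$

**Lemma 3.** Suppose there is a $K$-translation from $R$ to $R'$, with $K\ge1$. If $N\ge Kn$, every $n$-user protocol $(R,F)$ is matched by an $N$-user protocol $(R',F')$.

*Proof.* Symmetrizing $F$ preserves its mean and does not increase its covariance, so assume $F$ is symmetric. Put $G=T^{\otimes n}F$. Let $F'$ be the average of $G$ over all $n$-subsets of the $N$ new reports. This construction is linear in $F$ and does not involve $P$, so it suffices to treat scalar $F$.

Fix $P$ and take the Hoeffding decomposition [6],
$$F=\sum_{J\subseteq[n]}F_{|J|}(y_J).$$
Here $F_j$ lies in the $j$-th tensor power of the mean-zero subspace of $L^2(RP)$. The map $T$ sends that subspace into the mean-zero subspace of $L^2(R'P)$, with norm at most $\sqrt K$. Since $T1=1$, the Hoeffding components of $G$ are $G_j=T^{\otimes j}F_j$. Thus $G_0=F_0$ and $\|G_j\|^2\le K^j\|F_j\|^2$.

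The means of $F'$ and $F$ therefore agree, and orthogonality gives
$$\mathrm{Var}[F']=\sum_{j=1}^n\frac{\binom nj^2}{\binom Nj}\|G_j\|^2
\le\sum_{j=1}^n\binom nj\|F_j\|^2\prod_{i=0}^{j-1}\frac{K(n-i)}{N-i}.$$
Every factor in the product is at most $1$, and $\sum_{j\ge1}\binom nj\|F_j\|^2=\mathrm{Var}[F]$. ∎

## 4 Support Pooling

Let $R=R_{b,\Lambda}$ be the given randomizer. The idea is to send several supports while letting the user's value affect only whether it lies in their union.

### 4.1 The Protocol

SP has one integer parameter $k\ge1$. Write
$$Z_j=\lambda-(\lambda-1)(1-a)^j.$$

**Encoding and Perturbing.** A user with value $v$ draws $S_1,\dots,S_k$ independently from $b$. She keeps the tuple if $v\in S_1\cup\dots\cup S_k$, and otherwise keeps it with probability $1/\lambda$. She repeats this until a tuple is kept, and reports that tuple. Hence
$$R'(S_1,\dots,S_k\mid v)=\frac{\lambda-(\lambda-1)\prod_{i}\mathbf 1[v\notin S_i]}{Z_k}\prod_i b(S_i).\tag{3}$$

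**Theorem 4 (Privacy of SP).** SP satisfies $\epsilon$-LDP.

*Proof.* The numerator in (3) is $1$ or $\lambda$, and the other factors do not depend on $v$. ∎

Although the whole tuple costs only $\epsilon$, its entries are at least as useful as $k$ independent reports at a somewhat smaller budget.

**Lemma 5.** Let $\ell=\lambda/Z_{k-1}$, so that $1<\ell\le\lambda$.

(i) Given $v$, each $S_i$ has law $R_{b,\ell}(\cdot\mid v)$.

(ii) For every $P$, every real function $g$ and all $i\ne j$, we have $\mathrm{Cov}_{R'P}[g(S_i),g(S_j)]\le0$.

*Proof.* Sum (3) over the other $k-1$ sets. The result is $b(S)\lambda/Z_k$ if $v\in S$, and $b(S)Z_{k-1}/Z_k$ otherwise. This proves (i).

For (ii), subtract a constant so that $\mathrm E_b[g]=0$. By (3),
$$\mathrm E[g(S_i)g(S_j)\mid v]=-\frac{(\lambda-1)(1-a)^{k-2}}{Z_k}\Big(\mathrm E_b\big[g(S)\mathbf 1[v\notin S]\big]\Big)^2\le0.$$
Averaging over $v$ and subtracting $(\mathrm E[g(S_i)])^2$ preserves the inequality. ∎

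**Aggregation.** Put $\theta_\gamma=(\gamma-1)/D_\gamma$. A statistic $g$ of the old report, with $\mu=\mathrm E_b[g]$, is replaced by
$$(Tg)(S_1,\dots,S_k)=\mu+\frac{\theta_\Lambda}{\theta_\ell}\Big(\frac1k\sum_{i=1}^kg(S_i)-\mu\Big).$$
General aggregators are then handled by Lemma 3.

**Theorem 6 (Accuracy of SP).** The map $T$ is a $K_{a,k}$-translation from $R$ to $R'$, where
$$K_{a,k}=\frac{(\Lambda-1)^2}{D_\Lambda J_k},\qquad J_k=\frac{k(\lambda-1)^2(1-a)^{2k-2}}{Z_kZ_{k-1}}.$$

*Proof.* The map is linear and fixes constants. Under $R_{b,\gamma}(\cdot\mid v)$, the mean of $g$ is
$$\mu+\theta_\gamma\,\mathrm E_b\big[(g(S)-\mu)\mathbf 1[v\in S]\big].$$
Lemma 5(i) therefore shows that $T$ preserves means.

Since $\ell\le\Lambda$, equation (2) gives $R_{b,\ell}P\le(D_\Lambda/D_\ell)\,RP$ pointwise. A variance is the minimum over $c$ of $\mathrm E[(g-c)^2]$, so the same inequality holds between the variances of $g$. With Lemma 5(ii), this gives
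$$\mathrm{Var}_{R'P}[Tg]\le\frac{\theta_\Lambda^2}{k\,\theta_\ell^2}\cdot\frac{D_\Lambda}{D_\ell}\,\mathrm{Var}_{RP}[g]
=\frac{(\Lambda-1)^2}{D_\Lambda}\cdot\frac{D_\ell}{k(\ell-1)^2}\,\mathrm{Var}_{RP}[g].$$
Finally, substitute $\ell-1=(\lambda-1)(1-a)^{k-1}/Z_{k-1}$ and $D_\ell=Z_k/Z_{k-1}$. ∎

### 4.2 Optimizing the Pool Size

The choice $k=1$ simply replaces $\Lambda$ by $\lambda$ in (2), and $K_{a,1}\to\rho^2$ as $a\to0$. Larger pools remove the square. By Lemma 3, the next theorem gives both upper bounds of Theorem 1.

**Theorem 7.** For every $a\in(0,1)$, some $k$ satisfies $K_{a,k}\le C(\epsilon)V(\epsilon)/V(\epsilon')$. If $\lambda>2$, some $k$ satisfies $K_{a,k}\le\big(\frac{\lambda-1}{\lambda-2}\big)^2\Phi(\rho)$.

*Proof.* For the first bound we average over $k$. Fix $t>0$, and let $\pi_j$ be the Poisson probabilities with mean $t/a$. Then
$$\sum_j\pi_j(1-a)^j=e^{-t},\qquad Z:=\sum_j\pi_jZ_j=\lambda-(\lambda-1)e^{-t}.$$
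The weights $\pi_kZ_k/Z$ for $k\ge1$ sum to at most $1$, and $k\pi_k=(t/a)\pi_{k-1}$. Hence
$$\max_kJ_k\ge\sum_{k\ge1}\frac{\pi_kZ_k}{Z}J_k
=\frac{t(\lambda-1)^2}{aZ}\sum_{j\ge0}\pi_j\frac{(1-a)^{2j}}{Z_j}
\ge\frac{t(\lambda-1)^2e^{-2t}}{aZ^2},$$
where the last step is Cauchy–Schwarz. The maximum exists because $J_k\to0$.

Since $Ze^t=1+\lambda(e^t-1)$, the best $t$ gives $\max_kJ_k\ge1/(aC(\epsilon)V(\epsilon))$. The first bound now follows from $D_\Lambda\ge\Lambda a$.

For the second bound put $s=(\lambda-1)a$. Then $D_\Lambda=1+\rho s$ and $Z_j\le1+js$, so
$$K_{a,k}\le\frac{\psi_k(s)}{(1-a)^{2k-2}},\qquad \psi_k(s)=\frac{\rho^2(1+ks)(1+(k-1)s)}{k(1+\rho s)}.$$
Direct substitution gives $\psi_k(1/k)=c_k$ and $\psi_k(1/(k+1))=c_{k+1}$.

If $s>1/2$, take $k=1$. Since $\rho\ge1$, the function $\psi_1$ is nonincreasing, and $K_{a,1}\le c_2$.

Otherwise take $k$ with $1/(k+1)<s\le1/k$. The function $\psi_k$ is a convex function divided by a positive affine one, so it is quasiconvex. Thus $\psi_k(s)\le\max(c_k,c_{k+1})\le\Phi(\rho)$. Moreover,
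$$(1-a)^{k-1}\ge1-(k-1)a\ge\frac{\lambda-2}{\lambda-1},$$
which completes the proof. ∎

**Comparing SP with OLH.** For DE, the distribution $b$ is uniform on singletons. When $d$ is large, the union of the pool is a random set containing each value with a probability $q$ that is tuned through $k$. After the reweighting in (3), the choice $q=1/(\lambda+1)$ includes the user's own value with probability $1/2$. These are the parameters of OLH.

## 5 Lower Bounds

### 5.1 A Protocol That Is Hard to Match

Let each user hold an $m$-subset $v$ of $[d]$, where $m<d$. The task is to estimate $\Pr_P[i\in v]$ for every item $i$.

At budget $\epsilon'$, a user reports one item of $[d]$, giving weight $\Lambda$ to the items she holds and weight $1$ to the rest. For $m=1$ this is DE. With $q^*=1/(d+(\Lambda-1)m)$ and $p^*=\Lambda q^*$, formula (1) gives an unbiased estimator with
$$\mathrm{Var}^*=\frac{d-1+(\Lambda-1)m}{(\Lambda-1)^2}.\tag{4}$$

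Let $U$ be uniform on all $m$-subsets. Let $P_i^+$ and $P_i^-$ be uniform on those that contain $i$ and those that omit $i$, respectively. For a family $S$ of $m$-subsets, put $\alpha=U(S)$ and $\alpha_i^\pm=P_i^\pm(S)$, and define
$$w(S)=\frac1d\sum_{i=1}^d\frac{(\lambda-1)^2(\alpha_i^+-\alpha_i^-)^2}{(1+(\lambda-1)\alpha)(1+(\lambda-1)\alpha_i^-)},\qquad W_{d,m}=\max_Sw(S).$$

**Lemma 8.** Every unbiased $N$-user $\epsilon$-LDP protocol $(R',F')$ for this task has an item $i$ for which $\mathrm{Var}[F_i']\ge1/(NW_{d,m})$ under $P_i^-$. Consequently,
$$\kappa(\epsilon',\epsilon)\ge\frac{(\Lambda-1)^2}{(d-1+(\Lambda-1)m)\,W_{d,m}}.\tag{5}$$

*Proof.* By Lemma 2 we may assume $R'=R_{b',\lambda}$ for some $b'$. Let $L_i$ be the likelihood ratio of $R'P_i^+$ to $R'P_i^-$, and let $\chi_i=\mathrm E_{R'P_i^-}[(L_i-1)^2]$. From (2),
$$\frac1d\sum_i\chi_i=\sum_S(R'U)(S)\,w(S)\le W_{d,m}.$$
Choose $i$ with $\chi_i\le W_{d,m}$.

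Under $(1-\eta)P_i^-+\eta P_i^+$, the mean of $F_i'$ is $\eta$. Differentiate this polynomial identity at $\eta=0$, writing $Y_1,\dots,Y_N$ for the reports:
$$1=\mathrm E\Big[F_i'\sum_{j=1}^N(L_i(Y_j)-1)\Big]\le\sqrt{\mathrm{Var}[F_i']\cdot N\chi_i}.$$
This proves the first claim.

If $\lceil Kn\rceil$ users match the $n$-user protocol above, then $\mathrm{Var}^*/n\ge1/(\lceil Kn\rceil W_{d,m})$. Letting $n\to\infty$ and using (4) gives (5). ∎

### 5.2 Single Values

Take $m=1$ and $|S|=k$ with $0<k<d$; the other two sizes give $w(S)=0$. Put
$$A=d-1+(\lambda-1)(k-1),\qquad B=d-1+(\lambda-1)k.$$
We have $(\alpha_i^+,\alpha_i^-)=(1,\frac{k-1}{d-1})$ for $i\in S$, and $(0,\frac k{d-1})$ otherwise. Using $(d-k)B+kA=(d-1)(d+(\lambda-1)k)$, we obtain
$$w(S)=\frac{(\lambda-1)^2k(d-k)}{AB}.$$
For $d=2$ this equals $1/V(\epsilon)$, so (5) gives the lower bound in Theorem 1(a).

For part (b), fix an integer $j\ge1$. Choose $d-1=\lceil j(\lambda-1)\rceil$ and put $z=(d-1)/(\lambda-1)$. Then $j\le z\le j\lambda/(\lambda-1)$. For every integer $k\ge1$,
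$$(z+k-1)(z+k)\ge(j+k-1)(j+k)=2(2j-1)k+(j-k)(j-k-1)\ge2(2j-1)k.$$
Since $AB=(\lambda-1)^2(z+k-1)(z+k)$, it follows that $W_{d,1}\le(d-1)/(2(2j-1))$. Now (5) gives
$$\kappa(\epsilon',\epsilon)\ge\frac{2(2j-1)\rho^2}{z(z+\rho)}\ge\Big(\frac{\lambda-1}{\lambda}\Big)^2c_j.$$
Maximizing over $j$ proves the lower bound in Theorem 1(b).

### 5.3 Sets of Values

We use the following consequence of Lebedev's theorem [9, Theorem 1.1], in the asymptotic form computed in the proof of his Corollary 1.2. For fixed $m$, uniformly over families $S$ of $m$-subsets of $[d]$,
$$\frac1d\sum_i(\alpha_i^+)^2\le\max\big\{\alpha^{2-1/m},\ (1-\alpha)^{2-1/m}+2\alpha-1\big\}+O_m(1/d).\tag{6}$$
The case $m=1$ is immediate, and $m=2$ is due to Ahlswede and Katona [1]. The general proof in [9] is computer-assisted. Define
$$W_m=(\lambda-1)^2\max_{t>0}\frac{e^{t/m}-1}{(1+\lambda(e^t-1))^2}.$$

**Lemma 9.** For fixed $m$ and $\epsilon$, we have $\limsup_{d\to\infty}W_{d,m}\le W_m$.

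*Proof.* We have $\alpha=\frac md\alpha_i^++(1-\frac md)\alpha_i^-$ for each $i$, and the average of the $\alpha_i^+$ is $\alpha$. Let $h(\alpha)=\alpha^{2-1/m}-\alpha^2$. Then (6) gives, uniformly in $S$,
$$w(S)\le\frac{(\lambda-1)^2\max\{h(\alpha),h(1-\alpha)\}}{(1+(\lambda-1)\alpha)^2}+o(1).$$
The numerator is symmetric about $\alpha=1/2$ and the denominator is increasing, so it suffices to consider $\alpha\le1/2$.

By concavity of $\alpha^{1-1/m}$, the function
$$\frac{h(\alpha)}{\alpha(1-\alpha)}=1-\frac{1-\alpha^{1-1/m}}{1-\alpha}$$
is nondecreasing. Thus $h(\alpha)\le h(1-\alpha)$ for $\alpha\le1/2$. Substituting $1-\alpha=e^{-t}$ gives $h(1-\alpha)=e^{-2t}(e^{t/m}-1)$, and the claim follows. ∎

*Proof of the limit in Theorem 1(a).* Multiply (5) by $V(\epsilon')$. Let $\epsilon'\to\infty$ and then $d\to\infty$. Lemma 9 gives, for every $m$,
$$\liminf_{\epsilon'\to\infty}\kappa(\epsilon',\epsilon)V(\epsilon')\ge\frac1{mW_m}.$$
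The functions $m(e^{t/m}-1)/(1+\lambda(e^t-1))^2$ are continuous on $[0,\infty]$ and vanish at both ends. As $m\to\infty$, they decrease to $t/(1+\lambda(e^t-1))^2$. The convergence is uniform by Dini's theorem, so $mW_m\to1/(C(\epsilon)V(\epsilon))$. This matches the upper bound and completes the proof of Theorem 1. ∎

**Corollary 10 (Set-Valued Data).** Among unbiased $\epsilon$-LDP protocols for $m$-subsets of $[d]$, the least worst-case variance per user for an absent item tends to $1/W_m$ as $d\to\infty$.

*Proof.* Lemmas 8 and 9 give the lower bound. For the upper bound, mark each item independently with probability $q=1-e^{-t/m}$. Reweight by $\lambda$ when the user holds a marked item, and report the marked set. The normalizing constant is $Z=\lambda-(\lambda-1)e^{-t}$ for every user, so the protocol is $\epsilon$-LDP. It has $q^*=q$ and $p^*=\lambda q/Z$. At the best $t$, formula (1) equals $1/W_m$. ∎

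## 6 When to Use Support Pooling

**Guideline.** Given an existing protocol, find $a$ in (2) and choose $k$ to maximize $J_k$. For large $\epsilon$ and small $a$, the pool has about $1/((\lambda-1)a)$ entries. Table 1 shows the resulting worst-case cost.

| $\epsilon'-\epsilon$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Randomized response on one bit | 2.72 | 7.39 | 20.1 | 54.6 |
| **Any protocol, using SP (optimal)** | **4.70** | **17.5** | **58.6** | **180** |
| Lowering the parameter only ($k=1$) | 7.39 | 54.6 | 403 | 2981 |

*Table 1: Worst-case factor in the number of users, in the limit $\epsilon\to\infty$.*

Let $K$ be the factor supplied by Theorem 7. The guarantee has three further forms.

- **Fixed datasets.** Suppose the aggregator sums a statistic $g$ over the reports, as in [15]. Summing $Tg$ over the same users preserves the mean and multiplies the variance by at most $K$, on every dataset. This is Theorem 6 applied to point masses.
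- **Tests.** Suppose a test between two classes of distributions errs with probability at most $\delta$. Its matching aggregator has mean squared error at most $\delta$ about the correct bit. Thresholding at $1/2$ gives error probability at most $4\delta$.
- **Information.** For all $P_0$ and $P_1$,
$$\chi^2(R'P_1\|R'P_0)\ge\chi^2(RP_1\|RP_0)/K,$$
because $\chi^2(Q_1\|Q_0)=\sup_g(\mathrm E_{Q_1}g-\mathrm E_{Q_0}g)^2/\mathrm{Var}_{Q_0}g$. The same bound holds for KL divergence, and hence for mutual information, by the identity
$$\mathrm{KL}(Q_1\|Q_0)=\int_0^1\chi^2\big(Q_1\,\|\,(1-s)Q_1+sQ_0\big)\,\frac{ds}{s}.$$

**Discussion.** Call a protocol's variance per user, divided by $V(\epsilon)$, its *price*. Theorem 1 says that lowering the budget need never raise the price by more than $C(\epsilon)$. For each $d$, the price of DE tends to $1$ as $\epsilon'\to\infty$. A cap independent of $d$ therefore follows without using anything else about frequency estimation. At large budgets the factor four is the worst case over all protocols. At small budgets, set-valued data raise it to $2e$.

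The translation $T$ can take negative values on nonnegative statistics, so it does not simulate the old reports. The next theorem shows that no simulation at this cost exists.

**Theorem 11 (Search Problems).** Let $d\ge2$. For $\sigma\in\{0,1\}^d$, let $P_\sigma$ be uniform on the pairs $(i,\sigma_i)$ in $[d]\times\{0,1\}$. The task is to output a value of positive frequency. With $\Lambda=18d$, one DE report succeeds with probability at least $0.9$. An $\epsilon$-LDP protocol that succeeds with probability at least $0.7$ for every $\sigma$ needs
$$N>\frac{d^2}{8(\lambda-1)^2\ln(20d)}$$
users.

*Proof.* DE reports the true value with probability $\Lambda/(\Lambda+2d-1)\ge0.9$.

For the lower bound, draw $\sigma$ uniformly, and let $\sigma^i$ be $\sigma$ with bit $i$ flipped. Put $\beta=(\lambda-1)/d$. By privacy, the likelihood ratio of one report under $\sigma$ and $\sigma^i$ lies in $[1/(1+\beta),1+\beta]$. Its logarithm lies in $[-\beta,\beta]$, and its mean under $\sigma$ is at most the $\chi^2$-divergence, which is at most $\beta^2$.

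Suppose $N\beta^2\le1/(8\ln(20d))$, so that $N\beta^2+1/2<\ln2$. By Hoeffding's inequality, the likelihood ratio of all $N$ reports exceeds $2$ with probability at most $e^{-1/(8N\beta^2)}\le1/(20d)$. With probability at least $19/20$, it is therefore at most $2$ for every $i$.

Take a successful outcome in this event, with output $(i,\sigma_i)$. Replace $\sigma$ by $\sigma^i$, keeping the reports and the aggregator's coins. This maps it injectively to a failing outcome of at least half the probability. The success probability $p$ thus satisfies $p\le1/20+2(1-p)$, which gives $p<0.7$. ∎

## 7 Related Work

The question comes from the comparison of DE and OLH in [15]. Optimal protocols for a single categorical value are well understood through subset selection [16], and Pan [12] proves strict optimality results for that task. Section 5.2 is a calculation of the same kind. Those results fix the task, whereas Theorem 1 compares two budgets over all protocols.

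Lemma 2 follows the staircase mechanisms of Kairouz, Oh and Viswanath [7], and its minimum density is the privacy blanket of Balle et al. [2]. Reweighting a random set according to whether it meets the user's data is the rule used in PrivSet [13]. The protocol in Corollary 10 is a version of PrivSet with independent marks. The new steps here are to pool the supports of an arbitrary randomizer, to use their negative correlation, and to translate every aggregator.

For set-valued data, the Collision mechanism [14] is order-optimal when $\epsilon=O(1)$. As $m\to\infty$ and then $\epsilon\to0$, its variance formula gives $(27/4)m/\epsilon^2$ for an absent item. Corollary 10 shows that the optimum is $2e\,m/\epsilon^2$. The extremal inequality behind this is Lebedev's [9]. Li and Prokhorov [10] state related bounds for sums of independent variables.

Known conversions that *raise* the budget repeat a randomizer several times [5, 3]. In the central model, subsampling lowers the budget at a cost of $\rho$ [8]. In the local model the aggregator sees who reports, and hiding this by substituting noise can cost $\rho^2$, as DE shows. Contraction inequalities [4] compare private reports with raw data, rather than with the reports of another protocol. By the $\chi^2$ criterion of Makur and Polyanskiy [11], our information bound says that $R'$ is less noisy than $R$ followed by an erasure of probability $1-1/K$. We know of no earlier general conversion with a factor of order $e^{\epsilon'-\epsilon}$ at large budgets.

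## 8 Conclusion

Every non-interactive LDP protocol can be moved to a smaller budget, with no loss in mean squared error, for at most $C(\epsilon)$ times the increase in users that randomized response needs. The constant is optimal for every $\epsilon$ and tends to the factor four of OLH.

The exchange rate is determined here asymptotically in two regimes, and within a factor of $2e$ for all pairs of budgets. Its exact value at a given finite pair remains open, as does the case of interactive protocols. We have also not optimized communication, or the running time of the translated aggregator when $F$ is not a sum.
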